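# The Price of Horizon-Free Optimism in Linear Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In time-homogeneous linear MDPs with total reward at most one, an optimistic algorithm has regret $\widetilde O(\mathrm{poly}(d)\sqrt K)$ over $K$ episodes, with only logarithmic dependence on the horizon $H$ (Zhang et al., 2024). We show that this guarantee cannot be extended to play against an opponent, even though both assumptions and the structural lemma behind it carry over. We construct zero-sum games of polylogarithmic dimension in which optimism costs $\Omega(\min\{K^{2/3},H^{1/5}\})$. On the same games, any learner that executes deterministic strategies has $\Omega(\varepsilon^{-3})$ episodes that are $\varepsilon$-suboptimal. The horizon can still be removed at a slower rate: we give an algorithm with regret $\widetilde O(d^{7/4}K^{3/4})$ against an arbitrary opponent.

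## 1 Introduction

A regret bound is *horizon-free* if it grows at most polylogarithmically with the horizon when the total reward of an episode is at most one. Zhang et al. (2024) proved the first such bound for linear MDPs, namely $\widetilde O(d^{5.5}\sqrt K+d^{6.5})$. The transition model is too large to estimate. They instead reuse every sample for many value functions, which is possible because the optimal value functions have total variation $O(d)$ across steps.

Their proof gives more than a regret bound. In each episode their algorithm computes an upper confidence bound on the optimal value, and they bound the total gap between these numbers and the values obtained (their Appendix B.2). We call this total gap the *certified regret*. It is the quantity that analyses by optimism control.

The total variation lemma also holds in two-player zero-sum games (Lemma 3 below). Optimism extends to such games as well when polynomial factors of $H$ are allowed (Xie et al., 2020). This raises a question:

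> ***Does horizon-free optimism keep its $\sqrt K$ rate against an opponent?***

**Contributions.** It does not. The terms below are defined in Section 2, and $c,C>0$ denote absolute constants.

**Theorem 1.** *For all $K,H\ge C$ there is a finite family $\mathcal M$ of games satisfying Assumptions 1 and 2, with common deterministic rewards and common features of dimension $d\le C\log^2\min\{K,H\}$, such that the following hold.*

*(a) For every learner whose certificates are valid on $\mathcal M$, some game in $\mathcal M$, opponent and fixed initial state give*
$$\mathbb E\,\mathrm{CRegret}(K)\ge c\min\{K^{2/3},H^{1/5}\}.$$

*(b) For every learner that is optimistic on $\mathcal M$, some game in $\mathcal M$, opponent and sequence of initial states give*
$$\mathbb E\,\mathrm{Regret}(K)\ge c\min\{K^{2/3},H^{1/5}\}.$$

Thus a certified bound $\mathrm{poly}(d,\log(KH))K^\gamma$ requires $\gamma\ge2/3$, and one with rate $\sqrt K$ requires a polynomial factor of $H$. The same games rule out the usual $\varepsilon^{-2}$ sample complexity of exploration, with no assumption of optimism.

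**Theorem 2.** *Let $\varepsilon\le c$, $H\ge C\varepsilon^{-10}$ and $K\ge\varepsilon^{-4}$. There is such a family with $d\le C\log^2(1/\varepsilon)$ whose games have deterministic optimal strategies, and for which the following holds. Consider any learner that executes a deterministic strategy in each episode, possibly selected at random. For some game in the family, opponent and sequence of initial states, its expected number of $\varepsilon$-suboptimal episodes is at least $c\varepsilon^{-3}$.*

Horizon-free learning remains possible at a slower rate.

**Theorem 3.** *Under Assumptions 1 and 2, for every opponent and all initial states, the certificates of Algorithm 1 are simultaneously correct with probability at least $1-\delta$. Its expected regret and expected certified regret are both $\widetilde O(d^{7/4}K^{3/4})$.*

The optimal horizon-free exponent of certified regret therefore lies in $[2/3,3/4]$ for games, whereas it is $1/2$ for MDPs. We do not close this gap. We also do not rule out ordinary regret $\widetilde O(\mathrm{poly}(d)\sqrt K)$ for a learner that abandons optimism. Algorithm 1 updates within episodes and is not computationally efficient.

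### 1.1 Related Works

**Horizon-free MDPs.** Horizon-free bounds are known for tabular MDPs (Wang et al., 2020; Zhou et al., 2026), linear mixture MDPs (Zhang et al., 2021; Zhou and Gu, 2022) and linear MDPs (Zhang et al., 2024). Chen (2026) proves a tabular lower bound that exceeds the contextual bandit rate by a factor $\sqrt{\log\log\log S}$. That construction lets the remaining time determine which unknown parameter matters. Ours uses this device too.

**Markov games.** Wei et al. (2017) study regret against an arbitrary opponent in tabular games. Xie et al. (2020) obtain $\widetilde O(d^{3/2}H^2\sqrt K)$ in linear games with bounded per-step rewards. Sharper bounds appear in Chen et al. (2022) for linear mixture games and in arXiv:2612.45316 for linear games. We know of no earlier horizon-free bound for linear games against an arbitrary opponent.

**Performance criteria.** Certified regret is a one-sided version of the policy certificates of Dann et al. (2019). The count of $\varepsilon$-suboptimal episodes is the criterion of Kakade (2003) and Dann et al. (2017).

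## 2 Preliminaries

**Episodic games.** The state and action sets are finite, and their sizes never enter our bounds. In each of $H$ steps, Max and Min observe the state $s$ and simultaneously choose actions $a$ and $b$. Writing $x=(s,a,b)$, Max receives a reward with mean $r(x)$, and the next state is drawn from $P(\cdot\mid x)$. Neither law depends on the step. We write $V^{[m]}$ for the minimax value with $m$ steps left, and $V^*=V^{[H]}$.

**The learning process.** The learner is Max and observes all states, actions and rewards. Episode $k$ starts from an arbitrary state $s_1^k$. The two players use strategies that may be randomized and may depend on the whole history. Let $J^k$ be the expected return of this pair of strategies. Then
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(s_1^k)-J^k\big).$$
Episode $k$ is *$\varepsilon$-suboptimal* if its term exceeds $\varepsilon$.

A *certificate* is a number $\overline V^k$ announced after seeing $s_1^k$. It is *correct* if $\overline V^k\ge V^*(s_1^k)$. We put
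$$\mathrm{CRegret}(K)=\sum_{k=1}^K\big(\overline V^k-J^k\big)_+ .$$
Certificates are *valid on $\mathcal M$* if each is correct with probability at least $3/4$, for every game in $\mathcal M$, opponent and sequence of initial states. A learner is *optimistic on $\mathcal M$* if in each episode it follows an optimal strategy of some $M^k\in\mathcal M$, and the values of $M^k$ at $s_1^k$ are valid certificates. This is the design of the algorithm of Zhang et al. (2024).

**Key assumptions.** These are their two assumptions, with Min's action added.

**Assumption 1.** Rewards are nonnegative. From any state and under any play, their sum over $H$ steps is at most $1$ almost surely.

**Assumption 2.** There are known features $\phi(x)\in\mathbb R^d$ with $r(x)=\langle\phi(x),\theta_r\rangle$ and $P(\cdot\mid x)=\mu\phi(x)$. Moreover $\|\phi(x)\|_2\le1$, $\|\theta_r\|_2\le\sqrt d$, and $\|\mu^\top v\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.

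**Notation.** Let $T=KH$ and $Pg(x)=\sum_sP(s\mid x)g(s)$. Let $\mathcal F$ be the set of linear functions of $\phi(x)$ with values in $[0,1]$. It contains $r$, and it contains $Pg$ for every $g$ with values in $[0,1]$. We write $\mathrm{val}\,Q(s)$ for the value of the matrix game $Q(s,\cdot,\cdot)$. The notation $\widetilde O$ hides powers of $\log(dT/\delta)$ and of logarithms of accuracy parameters.

## 3 Technique Overview

### 3.1 Technical Challenge

In an MDP, $PV^{[m]}(s,a)\le V^{[m+1]}(s)$ for every action. A single value function is therefore almost a supermartingale along every trajectory, and has small total variance there. In a game this inequality fails. The opponent can produce trajectories on which one candidate value function has small variance and the others have large variance.

This alone does not give a lower bound. By the total variation lemma, only $O(d/\Delta)$ of the true value functions are $\Delta$-separated, and that many learning problems of amplitude $\Delta$ are consistent with a $\sqrt K$ rate. We need about $\Delta^{-2}$ of them.

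### 3.2 Our Methods

**Technique 1: an opponent who holds back.** We use $n\asymp1/\Delta$ time windows and $n$ decreasing payoff levels. Min concedes level $j$ even when it could do better. A learner can certify that level $j$ cannot be beaten only after testing all $n$ windows, and each test has constant total cost. Min then moves to level $j+1$. Extra transition probabilities, called *masks*, keep earlier samples from helping with later tests.

**Technique 2: auditing by binary digits.** The masks produce states at which Max may claim the payoff of any level. Min must defeat claims of earlier levels while revealing almost nothing about later ones. Masks that exclude exactly the earlier levels would form a triangular matrix of rank about $n$. We instead let Min name the highest binary digit at which the claimed level differs from the current one. This needs only $O(\log^2n)$ features.

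**Technique 3: tracking monotone estimates.** For the upper bound we replace the deadline by a random counter, as in the maturity randomization of Carr (1998). Each counter value has one estimated value function, which only decreases. We learn its expectation from fresh samples, using nested snapshots in the spirit of variance reduction (Sidford et al., 2018). A new structural lemma bounds the total *absolute* deviation of these estimates along any play.

## 4 Construction and Algorithm

### 4.1 The Hard Games

Let $n=2^\ell\ge16$ and $H\ge C_0n^{10}$ for a large constant $C_0$. Set
$$\Delta=\frac1{1000n},\qquad \eta=64\Delta,\qquad p=\frac{100\ell^2}{\Delta^2H}.$$
For $C_0$ large,
$$p\le\frac1{16\ell n^2},\qquad 6\ell n^2p^2H\le n^{-3},\qquad \Delta H\ge4\ell+4.\tag{1}$$

A *cell* is a pair $c=(i,j)\in\{0,\dots,n-1\}^2$ of a window $i$ and a level $j$. We identify it with its $2\ell$ binary digits and write $\mathrm{Ham}$ for Hamming distance. The digits of $j$ are $j_1,\dots,j_\ell$, with $j_\ell$ the most significant. Define
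$$\tau(m)=\frac m{4H},\qquad m_i=\Big\lceil\frac H2\Big\rceil+i\Big\lfloor\frac H{4n}\Big\rfloor,\qquad \tau_i=\tau(m_i),$$
$$w_j=\frac12-\frac j{16n},\qquad v_c=w_j-\frac14+\tau_i,\qquad q_c=p\Delta\frac{1-v_c}{v_c}.$$
Then $\tau_i\in[\frac18,\frac3{16}]$, $\tau_{i+1}-\tau_i>12\Delta$, $v_c\in[\frac5{16},\frac7{16}]$ and $q_c\in[p\Delta,3p\Delta]$.

The family $\mathcal M$ consists of a null game $M_0$ and one game $M_{c^*}$ for each cell $c^*$. In $M_0$, every indicator involving $c^*$ below is zero. Unlisted rewards are zero.

**Outer states.**

- The *sink* is absorbing.
- The *prize* pays $1$ and leads to the sink.
- The *meter* is absorbing and pays $1/(2H)$ per step.
- The *lobby* pays $1/(4H)$ per step. Max chooses whether to stay or to move to hub $0$.
- At the initial state $s_j$, Max may *decline*, receiving $w_j+7.5\Delta$ and moving to the sink. Otherwise Max receives $1/(4H)$ and moves to the lobby.

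The *arena* consists of hubs $z\in\{0,\dots,\ell\}$ and tickets $(z,c)$.

**Hub $0$.** Min chooses a cell $e$. The next state is the sink with probability $q_e$, and ticket $(0,c)$ with probability
$$\frac{\mathrm{Ham}(e,c)}{2\ell n^2}+p+\eta p\,\mathbb 1[c=c^*].\tag{2}$$
With the remaining probability the state stays at the hub.

**Hub $z\ge1$.** Min chooses a level $e$. The next state is ticket $(z,c)$, where $c=(i,j)$, with probability
$$\frac{|\{h>z:j_h\ne e_h\}|}{2\ell n^2}+p\,\mathbb 1[c=c^*,\ j_z=0].\tag{3}$$
With the remaining probability the state stays at the hub.

The first terms of (2) and (3) are the masks. Each mask has total mass at most $1/2$, so the probability of staying at a hub is at least $1/4$.

**Ticket $(z,c)$, where $c=(i,j)$.** Max may *pass*, which returns to hub $z$, or *claim*. Min simultaneously chooses one of the following responses, which takes effect only on a claim.

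- *Cash:* pay $v_c+12\Delta$ and move to the sink.
- *Timed exit:* pay $v_c+12\Delta-2\tau_i\ge0$ and move to the meter.
- *Raise:* move to any hub $h>z$ with $j_h=0$.
- *Gamble* (only if $z=0$): move to the prize with probability $\Delta$, and to hub $0$ otherwise.

If $m'$ steps remain after a timed exit, that exit is worth
$$v_c+12\Delta+2(\tau(m')-\tau_i).\tag{4}$$

Total rewards are at most $2$. The actual games have all rewards halved, but we calculate in the units above.

### 4.2 The Algorithm

Let $\varepsilon\le1/4$ and $\beta\le1$ be parameters. Put $\rho=\varepsilon/d$ and $N_0=\lceil C\rho^{-2}\log(1/\varepsilon)\rceil$. If $H>2N_0$, set $N=N_0$ and $q=N/((1-\rho)H)$. Otherwise set $N=H+1$ and $q=1$.

Number the steps of all episodes consecutively by $t=1,\dots,T$.

**Algorithm 1.**

1. Keep two banks of estimators, one for odd $t$ and one for even $t$. Each bank has a reward regression (Lemma 4) and, for each $i\in[N]$, an expectation estimator (Lemma 6). All have accuracy $\beta$.
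2. Let $\hat r^t$ and $\hat P_i^t$ be the upper bounds from the bank of step $t$. Set $Q_i^t=\hat r^t+\hat P_i^t$ for $i\in[N]$, and $Q_0^t=W_0^t=0$. Starting from $W_i^0=1$, define
$$W_i^t=\min\Big\{W_i^{t-1},\ \min_{i'\ge i}\big[(1-q)\,\mathrm{val}\,Q_{i'}^t+q\,\mathrm{val}\,Q_{i'-1}^t\big]\Big\}.\tag{5}$$
3. If episode $k$ starts at step $t$, set a counter to $N$ and announce $\overline V^k=W_N^t(s_1^k)+C\varepsilon$.
4. At step $t$, decrease the counter with probability $q$ if it is positive, and call the result $i_t$. Play a maximin strategy of $Q_{i_t}^t(s_t,\cdot,\cdot)$. Observe $x_t$, the reward and the next state $s_t'$.
5. In the bank of step $t$, feed $x_t$ and the reward to the reward regression. If $i_t\ge1$, feed $(x_t,W_{i_t}^{t+1},s_t')$ to estimator $i_t$.

Because the banks alternate, $W^{t+1}$ is determined before step $t$. The functions $W_i^t$ take values in $[0,1]$, are nonincreasing in $t$, and are nondecreasing in $i$.

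## A Technical Lemmas

These lemmas are used only for Theorem 3. The first plays the role of the elliptical potential lemma. We write $\|\cdot\|_B$ for the norm with unit ball $B$.

**Lemma 1.** *Let $B_0,\dots,B_R$ be symmetric convex bodies in a space of dimension at most $d$. If $B_u\supseteq B_{u-1}+[-v_u,v_u]$ and $B_R\subseteq\lambda B_0$, then $\sum_u\log(1+\|v_u\|_{B_{u-1}})\le d\log\lambda$.*

*Proof.* Every chord of $B$ parallel to $v\ne0$ has length at most $2|v|/\|v\|_B$. Adding $[-v,v]$ lengthens each chord by $2|v|$, so it multiplies the volume by at least $1+\|v\|_B$. ∎

**Lemma 2.** *If $f_0\le\dots\le f_R$ lie in $\mathcal F$ and $\alpha>0$, then*
$$\sum_u\log\Big(1+\Big\|\frac{f_u-f_{u-1}}{f_{u-1}+\alpha}\Big\|_\infty\Big)\le d\log\Big(1+\frac1\alpha\Big),\qquad\sum_u\|f_u-f_{u-1}\|_\infty\le d.$$
*In particular, $\bar p(s)=\max_xP(s\mid x)$ satisfies $\sum_s\bar p(s)\le d$.*

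*Proof.* Apply Lemma 1 to the sets of linear functions $B_u=\{f:|f|\le f_u+\alpha\}$, with $v_u=f_u-f_{u-1}$. Multiplying by $\alpha$ and letting $\alpha\to\infty$ gives the second bound. For the last claim, take the partial sums of the functions $P(s\mid\cdot)$. ∎

The next lemma is the total variation lemma of Zhang et al. (2024), whose argument also applies to games.

**Lemma 3.** *We have $\sum_{m=1}^{H-1}\|V^{[m+1]}-V^{[m]}\|_\infty\le d$, and the $m$-th term is at most $d/m$.*

*Proof.* By Assumption 1, $V^{[m]}$ is nondecreasing in $m$ with values in $[0,1]$. Since $\mathrm{val}$ is nonexpansive,
$$\|V^{[m+1]}-V^{[m]}\|_\infty\le\|PV^{[m]}-PV^{[m-1]}\|_\infty\le\|V^{[m]}-V^{[m-1]}\|_\infty.$$
So the terms are nonincreasing, and Lemma 2 bounds their sum. ∎

The remaining lemmas concern adaptive streams of at most $T$ rounds and an accuracy $\beta\in(0,1]$. Each procedure outputs $[0,1]$-valued functions of $x$ that depend only on earlier rounds. Each conclusion holds for all prefixes of the stream with probability at least $1-\delta$. We index rounds by $t$.

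**Lemma 4 (regression).** *Suppose $y_t\in[0,1]$ has conditional mean $f(x_t)$ given $x_t$ and the past, where $f\in\mathcal F$. One can output $\underline f_t\le f\le\overline f_t$ with*
$$\sum_t(\overline f_t-\underline f_t)(x_t)\le\beta\sum_tf(x_t)+\widetilde O(d^3/\beta).$$

*Proof.* We use sign tests, a simplification of the clipped tests of Zhang et al. (2021). Let $\mathcal N\subseteq\mathcal F$ be a $1/T$-net in the supremum norm with $\log|\mathcal N|=\widetilde O(d)$, and let $f^\circ\in\mathcal N$ be nearest to $f$. Fix $\gamma\le1/2$ and put $\kappa=\log(|\mathcal N|/\delta)$. At round $t$, keep those $g\in\mathcal N$ that satisfy, for every $g'\in\mathcal N$,
$$\sum_{u<t}\mathrm{sgn}\big(g(x_u)-g'(x_u)\big)\big(g(x_u)-y_u\big)\le\gamma\sum_{u<t}g(x_u)+\frac\kappa\gamma+2.$$
Output the pointwise minimum and maximum of the kept functions, widened by $1/T$ and clipped to $[0,1]$. If none is kept, output $0$ and $1$.

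For any predictable sign, the variable $\xi=\pm(f(x_u)-y_u)$ satisfies $\mathbb E[e^{\gamma\xi}\mid x_u,\text{past}]\le e^{\gamma^2f(x_u)}$. By Ville's inequality and a union bound over $g'$, with probability $1-\delta$ the function $f^\circ$ is always kept. For a kept $g$, add the tests for $(g,f^\circ)$ and $(f^\circ,g)$ and use $g\le f^\circ+|g-f^\circ|$. This gives
$$\sum_{u<t}|g-f^\circ|(x_u)\le E:=4\gamma\sum_uf^\circ(x_u)+\frac{4\kappa}\gamma+8,$$
where the last sum runs over the whole prefix.

In the span of the features, let $B_t=\mathrm{conv}\{\pm\phi(x)\}_x+\sum_{u\le t}[-\phi(x_u),\phi(x_u)]$. The linear functional $g-f^\circ$ is at most $1+E$ on $B_{t-1}$, so
$$|g-f^\circ|(x_t)\le(1+E)\|\phi(x_t)\|_{B_{t-1}}.$$
These norms are at most $1$, and by Lemma 1 they sum to at most $d\log_2(1+T)$. Taking $\gamma=\beta/(8d\log_2(1+T))$ proves the claim. ∎

**Lemma 5 (tracker).** *Let $g_0=1$, and let $g_1\ge g_2\ge\cdots$ be $[0,1]$-valued functions of the state. Suppose $(x_t,g_t)$ is determined before $s_t'\sim P(\cdot\mid x_t)$ is drawn. Fix either $\sigma(g)=g$ or $\sigma(g)=1-g$. One can output $U_t\ge Pg_{t-1}$ with*
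$$\sum_t(U_t-Pg_t)(x_t)\le\beta\Sigma+\widetilde O(d^4/\beta),\qquad\Sigma:=\sum_tP\sigma(g_t)(x_t).$$

*Proof.* Let $L$ be least with $(8L+9)2^{-L}\le\beta$, and put $b=2^{-L}$. Keep snapshots $g^0\ge\dots\ge g^L$, initially all equal to $1$. An *epoch* of index $l$ lasts until $g^l$ is refreshed. Within it, accumulate
$$A_l=\sum_t(g^l-g_t)(s_t'),\qquad B_l=\sum_t\sigma(g_t)(s_t').$$
Let $\kappa=C\log(T(L+1)/\delta)$. After a round, the least $l$ with $A_l\ge2^{-l}B_l+4\kappa$ *fires*, if there is one. All snapshots of index at least $l$ are then refreshed to $g_t$.

In each epoch we run a fresh copy of Lemma 4. Index $0$ uses the labels $\sigma(g^0)(s_t')$ and accuracy $b$. Index $l\ge1$ uses the labels $(g^{l-1}-g^l)(s_t')$ and accuracy $2^lb$. Let $U_t$ be the resulting upper bound on $Pg^0$, minus the lower bounds on the differences, clipped to $[0,1]$. Then $U_t\ge Pg^L\ge Pg_{t-1}$.

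Write $\bar A_l,\bar B_l$ for the corresponding sums of conditional means. By the multiplicative Chernoff bound for adapted sequences and a union bound over intervals, each such sum $Y$ satisfies $Y\le2\bar Y+\kappa$ and $\bar Y\le2Y+\kappa$.

*Number of epochs.* If $l$ fires, then $\bar A_l\ge2^{-l-2}\bar B_l+1$. Some round $u$ of that epoch therefore has
$$P(g^l-g_u)(x_u)\ge2^{-l-2}\big(P\sigma(g_u)(x_u)+1/T\big).$$
The pairs $g^l\ge g_u$ from successive firings form one decreasing chain. Apply Lemma 2 with $\alpha=1/T$ to the image of this chain under $P\sigma$, listed in increasing order. Each pair contributes at least $\log(1+2^{-l-2})$, so $l$ fires $\widetilde O(2^ld)$ times. Adding the firings of smaller indices shows that index $l$ has $\widetilde O(2^ld)$ epochs.

*Errors.* In every epoch $A_l\le2^{-l}B_l+4\kappa+1$. Summing over epochs gives
$$\sum_tP(g^l-g_t)(x_t)\le2^{2-l}\Sigma+\widetilde O(2^ld).\tag{6}$$
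The labels of index $l\ge1$ are at most $g^{l-1}-g_t$. By (6) and Lemma 4, their confidence widths total at most $8b\Sigma+\widetilde O(d^4/b)$. The labels of index $0$ are at most $\sigma(g_t)+g^0-g_t$, so their widths total at most $5b\Sigma+\widetilde O(d^4/b)$. Adding (6) with $l=L$ proves the bound. ∎

For a function $W$ of the state, let $\mathrm{dev}(x,W)=\sum_sP(s\mid x)\,|W(s)-PW(x)|$.

**Lemma 6 (expectation estimator).** *Let $W_1\ge W_2\ge\cdots$ be a stream as in Lemma 5. One can output $\hat P_t$ such that $\hat P_t\ge PW$ for every $[0,1]$-valued $W$ lying below $W_1,\dots,W_{t-1}$, and*
$$\sum_t(\hat P_t-PW_t)(x_t)\le\beta\sum_t\mathrm{dev}(x_t,W_t)+\widetilde O(d^4/\beta).$$

*Proof.* Consider the tree of dyadic subintervals of $[0,1]$ with leaves of length $\zeta=2^{-\lceil\log_2T\rceil}$. Put $g_I(W)=|I\cap[0,W]|/|I|$. Give each non-root interval $I$ a tracker $U_I$ of accuracy $\beta/2$, with $\sigma(g)=g$ for right children and $\sigma(g)=1-g$ for left children.

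For a leaf $J$, let $\Pi(J)$ consist of the siblings of $J$ and of its ancestors. These intervals partition $[0,1]\setminus J$, so
$$0\le W-\sum_{I\in\Pi(J)}|I|g_I(W)\le\zeta,\qquad\sum_{I\in\Pi(J)}|I|\sigma(g_I(W))=\mathrm{dist}(W,J).\tag{7}$$
Output
$$\hat P_t=\min\Big\{1,\ \zeta+\min_J\sum_{I\in\Pi(J)}|I|U_I\Big\}.$$
This is an upper bound by (7) and Lemma 5. In round $t$, choose a leaf $J$ containing $\hat P_t(x_t)$, and feed $g_I(W_t)$ only to the trackers with $I\in\Pi(J)$.

Let $S$ be the sum to be bounded. The lengths of all intervals total $O(\log T)$. The expected distance from $W_t(s_t')$ to $J$ is at most $\mathrm{dev}(x_t,W_t)+(\hat P_t-PW_t)(x_t)$. Lemma 5 and (7) now give
$$S\le1+\frac\beta2\Big(\sum_t\mathrm{dev}(x_t,W_t)+S\Big)+\widetilde O(d^4/\beta),$$
and the claim follows by rearranging. ∎

## B Lower Bound Analysis (Proofs of Theorems 1 and 2)

### B.1 Verifying the Assumptions

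Assumption 1 holds after halving. For Assumption 2, every transition is a mixture of the following distributions, with weights that do not depend on $c^*$.

- The point masses at the hubs, lobby, prize, meter and sink.
- For each hub $z$, digit position and digit value, the uniform law on the tickets $(z,c)$ having that digit. Weight $1/(4\ell)$ on such a law gives each of its tickets mass $1/(2\ell n^2)$, so these laws generate the masks.
- For each hub, one law used with weight $1/4$. It gives each ticket four times the terms involving $p$ in (2) or (3), and puts the remaining mass on the hub.

There are $O(\ell^2)$ distributions. Use their weights as features, with one more coordinate holding the reward. Halve the features, double the parameters, and pad with zeros to four times the dimension. This gives the norm bounds.

Only at tickets do both players have a choice, and there the payoff of passing does not depend on Min's action. Every stage game therefore has a pure saddle point, so deterministic optimal strategies exist.

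### B.2 Values of the Hard Games

**Lemma 7.** *In $M_c$ with $c=(i,j)$, the values of the lobby and of $s_j$ are at least $w_j+9\Delta$.*

*Proof.* Max enters the arena with exactly $m_i$ steps left, having collected $1/4-\tau_i$. It then claims precisely the tickets of cell $c$. Let $v'=v_c+10\Delta\le1/2$, and define a potential as follows:

- $v'$ at hub $0$ and at tickets $(0,c')$ with $c'\ne c$;
- $v'+\Delta(1-v')$ at ticket $(0,c)$;
- $v'+\Delta$ at all hubs and tickets with $z\ge1$;
- upon leaving the arena, the total payoff of that exit.

We check that the potential is a submartingale for the first $\lfloor\Delta H\rfloor$ steps in the arena, whatever Min does. During these steps, cash and timed exits for $c$ are worth at least $v'+\Delta$ by (4). Raising cannot lower the potential, and gambling preserves it in expectation. At hub $0$ under action $e$, the drift is
$$P((0,c)\mid e)\,\Delta(1-v')-q_ev'.$$
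If $e\ne c$, the probability here is at least $1/(2\ell n^2)\ge3p$, so the drift is nonnegative. If $e=c$, it is nonnegative because
$$\frac{(1-v_c)v'}{v_c(1-v')}=1+\frac{10\Delta}{v_c(1-v')}\le1+\eta.$$

It remains to bound the time spent in the arena. Every hub $z\ge1$ that is reached has $j_z=0$, so it produces ticket $(z,c)$ with probability at least $p$. Hence at each visit to any hub, the play leaves that hub for good with probability at least $p\Delta$.

Let $R=\lfloor\Delta H/(2\ell+2)\rfloor$. By (1), $p\Delta R\ge12\ell$. The probability that some hub is visited more than $R$ times is at most $(\ell+1)e^{-12\ell}\le\Delta$. Otherwise the arena is left within $2(\ell+1)R\le\Delta H$ steps. Optional stopping gives an expected payoff of at least $v'-\Delta$ from the arena. Adding $1/4-\tau_i$ gives $w_j+9\Delta$. ∎

We next define Min's strategy $\nu_j$. Suppose Max enters the arena with $m$ steps left. Call the cell $(i,j)$ *live* if $|\tau(m)-\tau_i|<6\Delta$. At most one cell is live.

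At hub $0$, Min plays the live cell, or $(0,j)$ if there is none. At the other hubs it plays $j$. At ticket $(z,(i',j'))$ it responds as follows.

- If $j'<j$, it raises to the highest digit $h$ at which $j'$ and $j$ differ. Note that $j'_h=0$ and $j_h=1$.
- If $z=0$ and the cell is live, it gambles.
- Otherwise it takes the cheaper of cash and the timed exit.

In $M_0$ the raise is always legal, since by (3) a ticket produced at hub $z\ge1$ differs from $j$ above digit $z$. If it is illegal in another game, Min takes cash.

**Lemma 8.** *In $M_0$, every strategy that starts at the lobby, or starts at $s_j$ and does not decline, earns at most $w_j+6\Delta$ in expectation against $\nu_j$.*

*Proof.* Never entering earns at most $1/4$. Otherwise condition on entry with $m$ steps left, and put $\bar v=w_j+6\Delta-1/4+\tau(m)\in(0,1)$. It suffices to bound the subsequent expected payoff by $\bar v$.

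By (4), the cheaper exit for cell $(i',j')$ exceeds $\bar v$ by at most
$$w_{j'}-w_j+6\Delta-|\tau(m)-\tau_{i'}|.$$
For $j'\ge j$, this is nonpositive unless the cell is live. A live cell $e$ satisfies $v_e\le\bar v$.

Give the live ticket $(0,e)$ the potential $\bar v+\Delta(1-\bar v)$, every other arena state the potential $\bar v$, and each exit its payoff. No step at a ticket or at a hub $z\ge1$ increases the expected potential. At hub $0$ the drift is negative if no cell is live. Otherwise it equals $p\Delta(1-\bar v)-q_e\bar v$, which is nonpositive because $v_e\le\bar v$. The potential is thus a nonnegative supermartingale, which proves the bound. ∎

### B.3 Information Bound

Divide the episodes into blocks $j=0,\dots,n-1$ of a common length $L$. In block $j$, Min uses $\nu_j$. The initial state is either the lobby throughout or $s_j$ in block $j$. Any further episodes are played as in the last block.

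Let $N_{i,j}$ count the episodes of block $j$ in which Min plays $(i,j)$ at hub $0$. Let $E$ count the episodes of the $n$ blocks in which the arena is entered. Write $\mathbb P_0$ and $\mathbb P_c$ for the laws of the interaction, including the learner's randomness.

**Lemma 9.** *For $c=(i,j)$, the laws up to the end of block $j$ satisfy*
$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_c)\le\frac9n\,\mathbb E_0N_{i,j}+\frac1{n^3}\,\mathbb E_0E.$$

*Proof.* Only hub transitions differ. We use the chain rule and the bound $\mathrm{KL}(P\|P')\le\sum_s(P(s)-P'(s))^2/P'(s)$.

A visit to hub $0$ with action $c$ contributes at most $\eta^2p^2(1/p+4)\le2\eta^2p$. After entry, the expected number of visits to hub $0$ is at most $1/(p\Delta)$. Each such episode therefore contributes at most $2\eta^2/\Delta\le9/n$.

We claim that at every other visit where the laws differ, the perturbed ticket has mask probability at least $1/(2\ell n^2)$. At hub $0$ this is immediate from (2). Consider hub $z\ge1$ in block $j'\le j$. Min raised to this hub, so $j'_z=1$. The laws differ only if $j_z=0$, and then $j>j'$. At the highest digit $h$ where they differ we have $j_h=1$, so $h>z$. The claim follows from (3).

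Each of these visits contributes at most $p^2(2\ell n^2+4)\le6\ell n^2p^2$. An episode has at most $H$ of them, and (1) completes the proof. ∎

### B.4 Putting All Pieces Together

*Proof of Theorem 1.* Let $n$ be the largest power of two with $n^3\le K$ and $C_0n^{10}\le H$, and let $L=\lfloor n^2/100\rfloor$.

For each $j$, choose $i$ with $\mathbb E_0N_{i,j}\le L/n$. Since $E\le nL$, Lemma 9 bounds the divergence by $1/10$. By Pinsker's inequality, the total variation distance is less than $1/4$. Validity in $M_{(i,j)}$ and Lemma 7 then give
$$\mathbb P_0\big(\overline V^k\ge w_j+9\Delta\big)\ge\tfrac12\qquad\text{for every episode $k$ of block $j$.}\tag{8}$$

For (a), start every episode in the lobby. By Lemma 8 and (8),
$$\mathbb E_0\,\mathrm{CRegret}(K)\ge\tfrac32\Delta nL=\Omega(n^2).$$

For (b), start block $j$ at $s_j$. In $M_0$, declining earns $w_j+7.5\Delta$, and by Lemma 8 no strategy earns more against $\nu_j$. Every regret term is therefore nonnegative. On the event in (8), declining is strictly suboptimal in $M^k$. The learner then does not decline, and its regret in that episode is at least $1.5\Delta$. Hence $\mathbb E_0\,\mathrm{Regret}(K)\ge\frac34\Delta nL=\Omega(n^2)$.

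Finally $n^2=\Omega(\min\{K^{2/3},H^{1/5}\})$, and halving the rewards changes only the constant. ∎

*Proof of Theorem 2.* Let $n$ be the largest power of two with $0.75\Delta>\varepsilon$. Take $L=n^3$ and start block $j$ at $s_j$. A deterministic strategy either declines or does not. After halving the rewards, Lemmas 7 and 8 give two facts:

- In $M_0$, every episode that is not declined is $\varepsilon$-suboptimal.
- In $M_{(i,j)}$, every declined episode of block $j$ is $\varepsilon$-suboptimal.

Let $E_j$ count the episodes of block $j$ that are not declined. If $\sum_j\mathbb E_0E_j\ge n^3/100$, the game $M_0$ proves the theorem.

Otherwise choose $j$ with $\mathbb E_0E_j\le n^2/100$, and then $i$ with $\mathbb E_0N_{i,j}\le n/100$. Lemma 9 again bounds the total variation distance by $1/4$. Markov's inequality gives $\mathbb P_0(E_j\le L/2)\ge3/4$, so $\mathbb P_{(i,j)}(E_j\le L/2)\ge1/2$. In $M_{(i,j)}$ the expected number of $\varepsilon$-suboptimal episodes is thus at least $n^3/4$. ∎

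## C Regret Analysis (Proof of Theorem 3)

### C.1 The Successful Event

We may assume $\delta\le1/T$. Let $\mathcal G$ be the event that all estimators in both banks meet their guarantees. Dividing the failure probability among them gives $\mathbb P(\mathcal G)\ge1-\delta$.

Suppose first that $H>2N_0$, and put $m_0=\lfloor(1-2\rho)H\rfloor$. By Chernoff's bound, the counter reaches zero within $m_0$ steps with probability at most $\varepsilon$. It is still positive after $H$ steps with probability at most $\varepsilon$. If instead $H\le2N_0$, put $m_0=H$. The counter then stays positive and ends at $1$, where $W_1^t=0$. In both cases, at the last step $t$ of an episode,
$$\mathbb E\big[W_{i_t}^{t+1}(s_t')\mid\text{start of the episode}\big]\le\varepsilon.\tag{9}$$

**Lemma 10.** *On $\mathcal G$, every certificate is correct.*

*Proof.* Consider the $H$-step game with a public counter started at $i$, in which rewards count only while the counter is positive. Let $\underline W_i$ be its value. This lies in $[0,1]$ and is nondecreasing both in $i$ and in the number of steps. With $\underline Q_0=0$ and $\underline Q_i=r+P\underline W_i$, the Bellman equation therefore gives
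$$\underline W_i\le(1-q)\,\mathrm{val}\,\underline Q_i+q\,\mathrm{val}\,\underline Q_{i-1}.$$
Lemmas 4 and 6 and induction on $t$ in (5) show that $Q_i^t\ge\underline Q_i$ and $W_i^t\ge\underline W_i$.

By playing optimally for $m_0$ steps and ignoring the counter, Max guarantees $\underline W_N\ge V^{[m_0]}-\varepsilon$. Lemma 3 gives $V^*-V^{[m_0]}\le d(H-m_0)/m_0=O(\varepsilon)$. ∎

### C.2 Regret Decomposition

Let $\mathbb E_t$ condition on the history just before the counter is updated at step $t$, and let $i_t^-$ be the counter at that time. Define
$$X_t=W_{i_t^-}^t(s_t),\qquad c_t=PW_{i_t}^{t+1}(x_t),\qquad D_t=\mathrm{dev}(x_t,W_{i_t}^{t+1}),$$
$$e_t=\big(Q_{i_t}^t(x_t)-r(x_t)-c_t\big)_+.$$
By (5) and the maximin choice of action, for every opponent,
$$X_t\le\mathbb E_t\,Q_{i_t}^t(x_t)\le\mathbb E_t\big[r(x_t)+c_t+e_t\big].\tag{10}$$
Within an episode, $\mathbb E_tc_t=\mathbb E_tX_{t+1}$. Telescoping and using (9), we find that $\overline V^k-J^k$ is at most $O(\varepsilon)$ plus the conditional expectation of $\sum e_t$ over episode $k$. This bound is nonnegative, so
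$$\mathbb E\,\mathrm{CRegret}(K)\le\mathcal E+O(\varepsilon K),\qquad\mathcal E:=\mathbb E\sum_te_t.\tag{11}$$

The complement of $\mathcal G$ contributes $O(1)$ to $\mathcal E$. Lemmas 4 and 6 and Assumption 1 give
$$\mathcal E\le\beta\Big(K+\mathbb E\sum_tD_t\Big)+\widetilde O(Nd^4/\beta).\tag{12}$$

### C.3 Total Absolute Deviation

A bounded martingale of length $H$ can have total absolute deviation of order $\sqrt H$. Low rank and monotonicity prevent this here.

**Lemma 11.** *With $\lambda=2\log(1+T)$, we have $\mathbb E\sum_tD_t\le4d\lambda(3K+\mathcal E)+1$.*

*Proof.* Define $\psi$ on $[-1,1]$ by $\psi(-1)=\psi'(-1)=0$ and $\psi''(u)=1/(|u|+1/T)$. Then $0\le\psi'\le\lambda$. For $u\in[0,1]$, put
$$\Psi_W(u)=\sum_s\bar p(s)\,\psi(u-W(s)).$$
By Lemma 2, $\Psi_W$ is convex, nondecreasing and $d\lambda$-Lipschitz, with values in $[0,2d\lambda]$. Moreover $\Psi_{W'}\ge\Psi_W$ whenever $W'\le W$.

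Fix a step $t$. Write $W=W_{i_t^-}^t$, $W'=W_{i_t}^{t+1}\le W$ and $Y=W'(s_t')$. Since $\bar p\ge P(\cdot\mid x_t)$, Jensen's inequality gives
$$\Psi_{W'}''(u)\ge\frac1{|u-c_t|+D_t+1/T}.$$
Taylor's formula then yields
$$\Psi_{W'}(Y)\ge\Psi_{W'}(c_t)+\Psi_{W'}'(c_t)(Y-c_t)+\frac{(Y-c_t)^2}{2(|Y-c_t|+D_t+1/T)}.$$
Average over $s_t'$. The linear term vanishes. The last term is convex in $|Y-c_t|$, so its mean is at least
$$\frac{D_t^2}{4D_t+2/T}\ge\frac{D_t}4-\frac1{8T}.$$
By convexity, monotonicity and (10), we also have
$$\mathbb E_t\Psi_{W'}(c_t)\ge\Psi_W(\mathbb E_tc_t)\ge\Psi_W(X_t)-d\lambda\,\mathbb E_t[r(x_t)+e_t].$$
Together these give
$$\tfrac14\mathbb E_tD_t\le\mathbb E_t\Psi_{W'}(Y)-\Psi_W(X_t)+d\lambda\,\mathbb E_t[r(x_t)+e_t]+\frac1{8T}.$$
The $\Psi$ terms telescope to at most $2d\lambda$ per episode, and the expected rewards sum to at most $1$ per episode. Summing over all steps proves the lemma. ∎

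### C.4 Putting All Pieces Together

Take $\beta=\varepsilon/(8d\lambda)$. Substituting Lemma 11 into (12) and using $N=\widetilde O(d^2/\varepsilon^2)$ gives
$$\mathcal E\le O(\varepsilon K)+\widetilde O(d^7/\varepsilon^3).$$
If $K\ge256d^7$, choose $\varepsilon=(d^7/K)^{1/4}$. Then (11) gives
$$\mathbb E\,\mathrm{CRegret}(K)=\widetilde O(d^{7/4}K^{3/4}).$$
For smaller $K$, take $\varepsilon=1/4$. The certified regret is then $O(K)=O(d^{7/4}K^{3/4})$.

By Lemma 10, all certificates are correct with probability at least $1-\delta$. Hence $\mathbb E\,\mathrm{Regret}(K)\le\mathbb E\,\mathrm{CRegret}(K)+\delta K$, which completes the proof. ∎
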